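\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Tree sizes between big-M and convex hull: A rate--distortion formula for branch-and-bound on weakly coupled disjunctive programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the choice of formulation affects the exponential growth rate of the smallest branch-and-bound tree for weakly coupled disjunctive programs. The programs have $N$ disjunctions with $k$ terms each, which interact through shared continuous variables and $m$ coupling rows. Each disjunction is formulated separately, for example by big-M, $P$-split, or convex hull, and its relaxed cost is assumed to be bounded and Lipschitz. For branching on general splits of the binary variables, the smallest tree has $e^{N(R\pm\varepsilon)}$ leaves, up to a shift of $\varepsilon$ in the normalized bound. Here $R$ is an explicit rate--distortion function of the formulation. The result holds once $N$ exceeds a polynomial in $k$, $m$, and $1/\varepsilon$, whatever the number of continuous variables. A second formula gives the rate for variable branching when $m=1$ and $N$ is also polynomially large in the number of shared variables. We evaluate both rates asymptotically for K-means with two shrinking clusters inside a fixed box. Under variable branching, big-M, every $P$-split, and the convex hull have the same leading exponent. General splits halve that exponent for the convex hull and leave it unchanged for the others.
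\end{abstract}

\section{Introduction}

A disjunctive constraint can be written as a mixed-integer program in many ways. The big-M formulation is small and often weak. The convex hull formulation of Balas \cite{balas} is as strong as possible for one disjunction, but it copies the variables, and this cannot be avoided in general at polynomial size \cite{cdf}. Kronqvist, Misener, and Tsay \cite{kmt} introduced the $P$-split formulations, which lie between the two. They observed that intermediate formulations often need about as few branch-and-bound nodes as the convex hull.

The size of a formulation can be read off from the model. Its benefit is a smaller tree, and that is much harder to quantify. Formulations are therefore compared by inclusion of relaxations, by root bound, by volume \cite{leemorris}, or by experiment. The first three do not say how many nodes a given gain in strength saves.

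This paper answers that question, to first order in the exponent, for programs with many weakly coupled disjunctions and bounded Lipschitz costs (Assumptions 1 and 2). The main idea is to view a tree as a lossy code. Each leaf is a partial description of the assignments it contains, and the description must be accurate enough for the relaxation to prune the leaf. The relaxation thus acts as a distortion measure in the sense of Shannon \cite{shannon}. We obtain three results.

\begin{enumerate}
\item For general split branching, the exponent of the smallest tree is a rate--distortion function of the formulation, up to an arbitrarily small shift of the bound (Theorem~\ref{thm:main}). The lower bound allows arbitrary multiway branching into convex regions of the relaxed binary variables. The upper bound uses only two-way splits with bounded coefficients.
\item For variable branching with a single objective row, the exponent is given by a second variational formula (Theorem~\ref{thm:var}).
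\item For K-means with centers in a box, we give an exponential lower bound for every data set and every formulation that treats the disjunctions separately (Theorem~\ref{thm:any}). For two tight clusters in the interior of the box, we find the leading exponents of big-M, $P$-split, and convex hull under both kinds of branching (Theorem~\ref{thm:two}).
\end{enumerate}

Related work includes exponential lower bounds for particular instances, under variable branching \cite{jeroslow,chvatal} and under general splits \cite{dadush,ddm}, and separations between branching schemes \cite{bcdj}. Our lower bounds share with \cite{ddm} the idea of limiting how many integer points a leaf can contain. Exact growth rates are known in the abstract model of Le Bodic and Nemhauser \cite{lebodic} and in its extensions with cuts \cite{jiang,han}, where the gain of each branch is prescribed. Theorem~\ref{thm:var} can be seen as a version of that theory in which the gains come from an actual relaxation and interact through shared variables. For unrestricted binary programs, the size of the smallest variable-branching tree is hard to approximate \cite{glaeser}. We know of no earlier formula for the optimal exponent under general splits.

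Several tools come from other fields. The entropy bound in Lemma~\ref{lem:kl} is a form of an inequality of Csisz\'ar \cite{csiszar}. Random covering and maximization over source distributions are classical in rate--distortion theory \cite{shannon,berger}. We replace type classes by the boosting argument of Trevisan, Tulsiani, and Vadhan \cite{ttv}, and the proof of Theorem~\ref{thm:var} is in the spirit of Blackwell approachability \cite{blackwell}. The obstacle specific to integer programming is that a cover of the integer points is not yet a tree, because the uncovered fractional region must also be pruned. Section~\ref{sec:upper} shows how to do this at negligible cost.

Section~\ref{sec:back} states the model and assumptions. Section~\ref{sec:split} treats general splits and evaluates the formula along a $P$-split hierarchy. Section~\ref{sec:var} treats variable branching, and Section~\ref{sec:kmeans} applies the results to K-means.

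\section{Background}\label{sec:back}

We consider problems with $N$ disjunctions of $k\ge2$ terms,
\begin{equation}\label{eq:prob}
\OPT=\min_{x\in X,\,w}\ \max_{1\le t\le m}\ \frac1N\sum_{i=1}^N w_{it}
\quad\text{s.t.}\quad
\bigvee_{j=1}^k\big[(x,w_i)\in \mathcal S_{ij}\big],\quad i=1,\dots,N,
\end{equation}
where $X\subset\R^n$ and $\mathcal S_{ij}\subset X\times\R^m$ are compact and convex. Continuous variables that belong to a single disjunction have been projected out. For $m=1$, we minimize an average of $N$ costs, each the minimum of $k$ convex functions of $x$. Examples are clustering, clusterwise regression, regression with capped losses, and two-stage programs with $k$ recourse modes. For $m>1$, a positive lower bound refutes a system of $m$ coupling inequalities, one of which may be an objective cutoff.

Let $\Delta\subset\R^k$ and $U\subset\R^m$ be the standard simplices. The binary variables $\lambda_i\in\Delta$ of disjunction $i$ equal the unit vector $e_j$ when term $j$ is selected.

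\begin{assumption}
Each disjunction is formulated separately. After projecting out its auxiliary continuous variables, its relaxation is a compact convex set $C_i\subset X\times\R^m\times\Delta$ whose slice at $\lambda_i=e_j$ is $\mathcal S_{ij}$.
\end{assumption}

For $u\in U$, the \emph{relaxed cost} of disjunction $i$ is the convex function
\[
\varphi_i^u(x,\lambda_i)=\min\{u\cdot w:(x,w,\lambda_i)\in C_i\}.
\]
We omit $u$ when $m=1$.

\begin{assumption}
The set $X$ has Euclidean diameter at most $1$, and $w\in[-1,1]^m$ on each $C_i$. Each $\varphi_i^u$ is finite on $X\times\Delta$ and $1$-Lipschitz for the norm $\|x\|_2+\|\lambda_i\|_1$.
\end{assumption}

The constants $1$ are a choice of units, and all tolerances below refer to these units. Finiteness is a real restriction: selecting a term may change the costs, but it may not exclude any $x\in X$.

To connect with the usual formulations, let $m=1$ and let term $j$ be $\sum_{s=1}^P h_{js}(x)\le w$. Here $h_{js}$ is convex, depends on the $s$-th group of variables, and has bounds $\underline\alpha_{js}\le h_{js}\le\bar\alpha_{js}$ on $X$. Put $w$ in a group of its own, shared by all terms and with nonbinding bounds. Eliminating the disaggregated variables from the $P$-split formulation \cite{kmt} then gives
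\begin{equation}\label{eq:psplit}
\varphi(x,\lambda)=\sum_{j=1}^k\sum_{s=1}^P
\max\big\{\underline\alpha_{js}\lambda_j,\ h_{js}(x)-\bar\alpha_{js}(1-\lambda_j)\big\}.
\end{equation}
The convex hull formulation gives the largest possible relaxed cost.

By the minimax theorem, the value of the continuous relaxation at a fixed $\lambda\in\Delta^N$ is
\[
f(\lambda)=\max_{u\in U}f^u(\lambda),\qquad
f^u(\lambda)=\min_{x\in X}\frac1N\sum_i\varphi_i^u(x,\lambda_i).
\]
Assumption 2 gives $|f^u-f^{u'}|\le\|u-u'\|_1$.

\begin{definition}
A \emph{tree} starts from the region $\Delta^N$ and repeatedly divides a region by a split $\pi\cdot\lambda\le\pi_0\ \vee\ \pi\cdot\lambda\ge\pi_0+1$ with integer data. It \emph{proves} the bound $\gamma$ if $f\ge\gamma$ on every leaf region; empty regions qualify. Let $T(\gamma)$ be the least number of leaves of such a tree. Let $T_{\rm var}(\gamma)$ be the least number when only the splits $\lambda_{ij}\le0\vee\lambda_{ij}\ge1$ are allowed. Let $T_{\rm cov}(\gamma)$ be the least number of convex subsets of $\{f\ge\gamma\}$ that cover the vertices of $\Delta^N$.
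\end{definition}

Clearly $T_{\rm cov}\le T\le T_{\rm var}$, and $T_{\rm var}(\gamma)\le k^N$ for $\gamma\le\OPT$. The formulation stays fixed throughout the tree, and there is no branching on $x$. An infimum over the empty set is $+\infty$.

We write $\KL$ for relative entropy and $H$ for binary entropy, with natural logarithms. For $p\in\Delta^N$, let $\mu_p$ be the product distribution on the vertices of $\Delta^N$ with mean $p$. We use the data processing and Pinsker inequalities \cite{cover}, and Hoeffding's inequality with and without replacement \cite{hoeffding}.

\section{Tree sizes between convex hull and big-M}\label{sec:split}

Suppose the term of disjunction $i$ is drawn from $p_i\in\Delta$, and we learn something about it. The posterior distribution $Q_i$ is a random point of $\Delta$ with mean $p_i$. The information gained is $\E\,\KL(Q_i\|p_i)\le\ln k$. The next definition asks how much information the relaxation needs to reach a given bound.

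\begin{definition}
For $p\in\Delta^N$, let $R_p(\gamma)$ be the infimum of $\frac1N\sum_i\E\,\KL(Q_i\|p_i)$ over all $u\in U$ and all finitely supported random points $Q_i\in\Delta$ such that
\begin{equation}\label{eq:feas}
\E Q_i=p_i\quad\forall i,\qquad
\frac1N\sum_i\E\,\varphi_i^u(x,Q_i)\ge\gamma\quad\forall x\in X.
\end{equation}
The \emph{rate} of the formulation is $R(\gamma)=\sup_{p\in\Delta^N}R_p(\gamma)$.
\end{definition}

The definition involves one distribution on $\Delta$ per disjunction and makes no reference to trees.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, let $0<\varepsilon<1$ and
\[
N\ge C\big((k/\varepsilon)^7+m\varepsilon^{-2}\ln(2/\varepsilon)\big).
\]
Then, for every $\gamma$,
\[
R(\gamma-\varepsilon)-\varepsilon\ \le\ \frac{\ln T_{\rm cov}(\gamma)}N\ \le\ \frac{\ln T(\gamma)}N\ \le\ R(\gamma+\varepsilon)+\varepsilon .
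\]
For the upper bound, it suffices to use splits that involve at most $\varepsilon N$ disjunctions and have $\|\pi\|_\infty$ bounded by a polynomial in $k/\varepsilon$.
\end{theorem}

The dimension $n$ does not appear. For $m=1$ and a fixed optimality tolerance, Corollary~\ref{cor} removes the shift in $\gamma$.

\subsubsection*{Illustrative example}
We first evaluate the rate along a $P$-split hierarchy. Take $N$ independent copies of the ReLU-type problem
\[
w=r+\frac1D\sum_{t=1}^D c_ty_t,\qquad
[\,r\ge0\,]\ \vee\ \Big[\,r\ge-\frac1D\sum_{t=1}^Dy_t\Big],\qquad y\in[-1,1]^D,
\]
with $c_t=(t-\frac12)/D$ and $w\le1$. Both terms have optimal cost $-\frac12$. Split $y$ into $P$ consecutive groups of even size $b=D/P$, and let $\lambda\in[0,1]$ be the weight of the second term. By \eqref{eq:psplit} and the minimax theorem, a group $I$ contributes
\[
\frac1D\max_{0\le\theta\le1}\Big(-(1-\theta)b\lambda-\theta b(1-\lambda)-\sum_{t\in I}|c_t-\theta|\Big)
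\]
to the relaxed cost. The maximum occurs at some $c_t$ with $t\in I$. Substitution gives $\varphi(\lambda)=-\frac12-G_b(\lambda)/P$, where $G_b$ interpolates $\lambda(1-\lambda)$ linearly between the multiples of $1/b$.

Let the target be $\gamma=-\frac12-\eta$ with $0<\eta\le1/(4P)$. Each unfixed binary variable lowers the bound by $1/(4PN)$, so
\[
T_{\rm var}(\gamma)=2^{\lceil N(1-4P\eta)\rceil}.
\]
For general splits, define
\[
J(t)=\ln2-H\Big(\frac{1-\sqrt{1-4t}}2\Big)\quad(0\le t\le\tfrac14),\qquad J(t)=0\quad(t>\tfrac14).
\]
Then
\[
J\big(P\eta+\tfrac1{4b^2}\big)\le R(\gamma)\le J(P\eta).
\]
For the upper bound, split each $p_i$ with $p_i(1-p_i)>P\eta$ between the two roots of $q(1-q)=P\eta$. For the lower bound, take $p_i=\frac12$ and use $G_b(q)\ge q(1-q)-1/(4b^2)$. Jensen's inequality applies because $J(t)=\sum_{l\ge1}(1-4t)_+^l/(2l(2l-1))$ is convex and nonincreasing.

For example, when $P\eta=1/8$ and $b$ is large, variable branching needs about $2^{0.5N}$ leaves and general splits need about $2^{0.40N}$. The convex hull needs one.

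\subsection{Lower bound}

\begin{lemma}\label{lem:kl}
Let $A$ be a set of vertices with $\mu_p(A)>0$, and let $q$ be the mean of $\mu_p$ conditioned on $A$. Then $\mu_p(A)\le\exp(-\sum_i\KL(q_i\|p_i))$.
\end{lemma}
\begin{proof}
We have $-\ln\mu_p(A)=\KL(\mu_p(\cdot\mid A)\,\|\,\mu_p)$. By subadditivity of entropy, this is at least the sum of the relative entropies of the marginals.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $p$ and a real number $r<R_p(\gamma-\varepsilon)$. Let $U'\subset U$ be an $\varepsilon/2$-net in the $\ell_1$-norm, with $|U'|\le(5/\varepsilon)^m$. For $u\in U'$, define
\[
A_u=\Big\{q\in\Delta^N: f^u(q)\ge\gamma-\varepsilon/2,\ \ \sum_i\KL(q_i\|p_i)\le Nr\Big\}.
\]

We claim that every $p'\in\operatorname{conv}A_u$ has $\|p'-p\|_1>\varepsilon N/2$. Suppose not, and let $Q$ be a finitely supported random point of $A_u$ with mean $p'$. A maximal coupling gives a stochastic matrix $K_i$ with $p_i'K_i=p_i$ that changes a symbol drawn from $p'_i$ with probability $\|p_i-p_i'\|_1/2$. The point $Q_iK_i$ has mean $p_i$, and
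\[
\E\|Q_iK_i-Q_i\|_1\le2\sum_jp'_{ij}\big(1-K_i(j,j)\big)=\|p_i-p_i'\|_1 .
\]
By Assumption 2, the points $Q_iK_i$ satisfy \eqref{eq:feas} with bound $\gamma-\varepsilon$. Moreover,
\[
\E\,\KL(Q_iK_i\|p_i)\le\E\,\KL(Q_i\|p_i')=\E\,\KL(Q_i\|p_i)-\KL(p_i'\|p_i).
\]
Summing gives $R_p(\gamma-\varepsilon)\le r$, a contradiction.

By separation, there is $a_u$ with $\|a_u\|_\infty\le1$ and $a_u\cdot(q-p)\ge\varepsilon N/2$ on $A_u$. If $A_u$ is empty, take $a_u=0$. Consider the convex set
\[
\mathcal G=\{\lambda: a_u\cdot(\lambda-p)<\varepsilon N/2\ \ \forall u\in U'\}.
\]
Hoeffding's inequality gives $\mu_p(\mathcal G)\ge1-|U'|e^{-\varepsilon^2N/8}\ge\frac12$.

Let $\mathcal L$ be a convex subset of $\{f\ge\gamma\}$ with $\mu_p(\mathcal L\cap\mathcal G)>0$. The conditional mean $q$ lies in $\mathcal L\cap\mathcal G$. Thus $f^u(q)\ge\gamma-\varepsilon/2$ for some $u\in U'$, while $q\notin A_u$. It follows that $\sum_i\KL(q_i\|p_i)>Nr$, and Lemma~\ref{lem:kl} gives $\mu_p(\mathcal L\cap\mathcal G)\le e^{-Nr}$. A cover therefore needs at least $e^{Nr}/2$ sets. Take the supremum over $r$ and $p$.
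\end{proof}

\subsection{Upper bound}\label{sec:upper}

The tree has two phases. The first finds a distribution $p$ for which the unknown assignment looks typical. The second describes the assignment by a random code designed for $p$. We encode a small batch of disjunctions at a time. The region missed by the code of a batch can then be pruned by enumerating that batch alone. All resulting leaves are empty, so these enumeration costs do not multiply across batches.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $0<\delta\le\frac14$, $\Lambda=\ln(k/\delta)$, and $N\ge k^2\delta^{-6}$. For $R(\gamma)<\infty$, we show that
\begin{equation}\label{eq:goal}
\ln T(\gamma-20\delta)\le N\big(R(\gamma)+O(\delta\Lambda)\big),
\end{equation}
with absolute implied constants. The theorem follows by applying \eqref{eq:goal} at $\gamma+\varepsilon$, with $\delta=c\varepsilon/\ln(k/\varepsilon)$ for a small constant $c$.

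Divide the disjunctions into $B=\lceil1/\delta\rceil$ batches of sizes $L_b\in[\delta N/4,2\delta N]$. Put $r=\lceil k/\delta^2\rceil$ and $\tau=\delta/\sqrt r$.

\smallskip\noindent\emph{Step 1: affine bounds for each guess.}
For every \emph{guess} $y\in\Delta^N$, make the following choices. Set $p_{ij}=(1-\delta)y_{ij}+\delta/k$. Choose $u$ and random points $Q_i$, with laws $\nu_i$, that satisfy \eqref{eq:feas} and have total information at most $N(R(\gamma)+\delta)$. Let $x^*$ minimize $\sum_i\E\varphi_i^u(x,Q_i)$ on $X$.

Extend each $\varphi_i^u$ to a convex $1$-Lipschitz function on $\R^n\times\R^k$. The optimality condition at $x^*$ and the subdifferential sum and chain rules give vectors $g_i(q)$ and $s_i(q)$, for $q$ in the support of $\nu_i$, such that
\begin{align}
\varphi_i^u(x,\lambda_i)&\ge s_i(q)\cdot\lambda_i+g_i(q)\cdot(x-x^*)&&\text{on }X\times\Delta,\label{eq:minor}\\
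\sum_i\E g_i(Q_i)\cdot(x-x^*)&\ge0&&\text{on }X,\label{eq:opt}
\end{align}
with equality in \eqref{eq:minor} at $(x^*,q)$. The constant term has been absorbed into $s_i(q)$ using $\sum_j\lambda_{ij}=1$. Hence $\|s_i(q)\|_\infty\le3$ and $\|g_i(q)\|_2\le1$. For batch $b$, write
\[
\Phi_b=\sum_{i\in b}\E\varphi_i^u(x^*,Q_i),\qquad
I_b=\sum_{i\in b}\E\,\KL(Q_i\|p_i),\qquad
\Gamma_b=\sum_{i\in b}\E g_i(Q_i).
\]

\smallskip\noindent\emph{Step 2: tests.}
Fix a batch and write $L=L_b$. In this step and the next, vectors are restricted to the batch. The formula $W_{ij}(q)=\nu_i(q)q_j/p_{ij}$ defines a probability law. Let
\[
S_{ij}=\E_{W_{ij}}\,s_i(q)_j,\qquad
D_{ij}=\KL(W_{ij}\|\nu_i)\in[0,\Lambda],\qquad
G_{ij}=\E_{W_{ij}}\,g_i(q).
\]
Regard $S$ and $D$ as vectors, and $G$ as a matrix with $kL$ columns of norm at most $1$. By construction,
\begin{equation}\label{eq:means}
S\cdot p=\Phi_b,\qquad D\cdot p=I_b,\qquad Gp=\Gamma_b.
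\end{equation}

The \emph{tests} of the batch are the vectors $\pm S/3$, $\pm D/\Lambda$, and $\pm G^\top v$, where $v$ runs over the leading $\min\{r,n\}$ left singular vectors of $G$. All their entries lie in $[-1,1]$. A vertex $z\in\Delta^L$ \emph{passes} if $a\cdot(z-y)<2\tau L$ for every test $a$.

The remaining singular values of $G$ have squares at most $kL/r\le\delta^2L$, and $\|z-y\|_2^2\le2L$. A passing vertex therefore satisfies
\[
\|G(z-y)\|_2^2\le4r\tau^2L^2+2\delta^2L^2=6\delta^2L^2 .
\]
Since $\|p-y\|_1\le2\delta L$, equation \eqref{eq:means} shows that every passing vertex satisfies
\begin{equation}\label{eq:pass}
S\cdot z\ge\Phi_b-12\delta L,\qquad
D\cdot z\le I_b+4\delta\Lambda L,\qquad
\|Gz-\Gamma_b\|_2\le5\delta L .
\end{equation}

\smallskip\noindent\emph{Step 3: a code for each batch.}
A \emph{word} $(q_i)_{i\in b}$, with $q_i$ in the support of $\nu_i$, \emph{covers} $z$ if
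\begin{equation}\label{eq:cover}
\sum_{i\in b}s_i(q_i)\cdot z_i\ge\Phi_b-13\delta L,\qquad
\Big\|\sum_{i\in b}g_i(q_i)-\Gamma_b\Big\|_2\le6\delta L .
\end{equation}
Let $z$ pass, and let $A_z$ be the set of words that cover it. Let $W_z$ be the product law that draws $q_i$ from $W_{ij}$ when $z_i=e_j$. Under $W_z$, the two sums in \eqref{eq:cover} have means $S\cdot z$ and $Gz$, and total variances at most $9L$ and $L$. By \eqref{eq:pass} and Chebyshev's inequality,
\[
W_z(A_z)\ge1-\frac{10}{\delta^2L}\ge1-\delta .
\]
Put $\nu=\bigotimes_{i\in b}\nu_i$. Data processing gives
\[
D\cdot z=\KL(W_z\|\nu)\ge(1-\delta)\ln\frac1{\nu(A_z)}-\ln2 .
\]
As $I_b\le\Lambda L$, all passing $z$ satisfy $\nu(A_z)\ge\rho$ for a number $\rho=\exp(-I_b-O(\delta\Lambda L))$.

Draw $\lceil(L\ln k+1)/\rho\rceil$ independent words from $\nu$. By a union bound over at most $k^L$ vertices, they cover every passing vertex with positive probability. Fix such a list and delete the words that violate the second inequality in \eqref{eq:cover}. The resulting \emph{code} has at most $\exp(I_b+O(\delta\Lambda L))$ words.

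\smallskip\noindent\emph{Step 4: queries.}
Let $a$ be supported on batch $b$, and let $c\in\R$. To \emph{query} $(a,c)$, branch on the split with $\pi=\lceil a/\tau\rceil$, rounded entrywise, and $\pi_0=\lceil c/\tau\rceil-1$. Call $\pi\cdot\lambda\le\pi_0$ the ``no'' side. For all $\lambda\in\Delta^N$, including fractional points,
\begin{equation}\label{eq:query}
\text{no}\ \Rightarrow\ a\cdot\lambda<c,\qquad\qquad
\text{yes}\ \Rightarrow\ a\cdot\lambda\ge c-\tau L_b .
\end{equation}
Every query below has $\|a\|_\infty\le3$. This gives the stated bounds on support and coefficients.

\smallskip\noindent\emph{Step 5: the first phase.}
Start with any guess $y$. Query the tests $a$ of all batches in turn, with $c=a\cdot y+2\tau L_b$. At the first ``yes'', replace $y$ by the Euclidean projection $y'$ of $y+(\tau/k)a$ onto $\Delta^N$, and restart with the tests of $y'$. Every $\lambda$ in the current region satisfies
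\[
\|\lambda-y'\|_2^2\le\|\lambda-y\|_2^2-\frac{2\tau^2L_b}k+\frac{\tau^2L_b}k
\le\|\lambda-y\|_2^2-\frac{\tau^2\delta N}{4k}.
\]
The initial squared distance is at most $2N$. After $O(k^2\delta^{-5})$ restarts the region is therefore empty, and we stop. Otherwise the phase ends when all tests of the current guess have been answered ``no''.

An end node is determined by its sequence of ``yes'' answers, and each guess has $O(k\delta^{-3})$ tests. The number of end nodes is thus at most $\exp(O(k^2\delta^{-5}\Lambda))\le\exp(O(\delta\Lambda N))$.

\smallskip\noindent\emph{Step 6: the second phase.}
At a nonempty end node, use the codes of its final guess and process the batches in order. In batch $b$, query the first inequality of \eqref{eq:cover} for each word in turn. At the first ``yes'', move to the next batch.

If every answer is ``no'', enumerate batch $b$ by variable branching. All $k^{L_b}$ resulting regions are empty. Indeed, the batch-$b$ part of a point in such a region would be a passing vertex. Some word would cover it, contradicting the ``no'' answer for that word.

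The number of leaves below the end node is consequently at most
\[
(1+Bk^{2\delta N})\prod_b\exp\big(I_b+O(\delta\Lambda L_b)\big)
\le\exp\big(NR(\gamma)+O(\delta\Lambda N)\big).
\]
Each nonempty leaf has selected one word in every batch. For $\lambda$ in its region and $x\in X$, inequalities \eqref{eq:minor}, \eqref{eq:opt}, \eqref{eq:cover}, and \eqref{eq:query} give
\[
\sum_i\varphi_i^u(x,\lambda_i)\ge\sum_b(\Phi_b-14\delta L_b)+\sum_b\Gamma_b\cdot(x-x^*)-6\delta N
\ge N(\gamma-20\delta).
\]
Together with the count in Step 5, this proves \eqref{eq:goal}.
\end{proof}

\section{Branching on variables}\label{sec:var}

Solvers usually branch on single variables, and the example shows that this can change the exponent. This section determines the exponent for $m=1$.

A nonempty node now leaves each disjunction a nonempty set $F\subseteq[k]=\{1,\dots,k\}$ of available terms. Define
\[
\psi_{iF}(x)=\min\{\varphi_i(x,\lambda_i):\lambda_i\in\Delta,\ \lambda_{ij}=0\ \ \forall j\notin F\}.
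\]
A node with sets $F_1,\dots,F_N$ has bound $\min_x\frac1N\sum_i\psi_{iF_i}(x)$. For a finitely supported nonnegative measure $\beta$ on $X$, with mass $|\beta|$, put
\[
\omega_i(F)=\exp\Big(-\int\psi_{iF}\,d\beta\Big),\qquad
Z_i(\beta)=\min_{\emptyset\ne F\subseteq[k]}\ln\Big(\omega_i(F)+\sum_{j\notin F}\omega_i(\{j\})\Big).
\]
The minimum runs over the ways to branch inside one disjunction. The variable-branching rate is
\begin{equation}\label{eq:V}
V(\gamma)=\sup_\beta\Big(\gamma|\beta|+\frac1N\sum_iZ_i(\beta)\Big).
\end{equation}

\begin{theorem}\label{thm:var}
Let $m=1$ and let Assumptions 1 and 2 hold. For every $N$ and $\gamma$, we have $T_{\rm var}(\gamma)\ge e^{NV(\gamma)}$. If $\gamma\le\OPT$, $0<\varepsilon<1$, and $N$ exceeds a fixed polynomial in $n$, $k$, and $1/\varepsilon$, then
\[
T_{\rm var}(\gamma-\varepsilon)\le e^{N(V(\gamma)+\varepsilon)} .
\]
\end{theorem}

\begin{proof}
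\emph{Lower bound.} Fix $\beta$ and define
\[
Y_i(F)=\min_{\emptyset\ne F'\subseteq F}\Big(\omega_i(F')+\sum_{j\in F\setminus F'}\omega_i(\{j\})\Big).
\]
Then $Y_i(F)\le\omega_i(F)$. Also $Y_i(F)\le Y_i(\{j\})+Y_i(F\setminus\{j\})$ when $j\in F$ and $|F|\ge2$. Give a nonempty leaf the weight $\prod_i\omega_i(F_i)$. By induction from the leaves, the total weight below a nonempty node is at least $\prod_iY_i(F_i)$. At the root, this equals $\exp\sum_iZ_i(\beta)$. A leaf that proves $\gamma$ has weight at most $e^{-N\gamma|\beta|}$, which gives the bound. In particular, $V(\gamma)\le\ln k$ for $\gamma\le\OPT$.

\smallskip\noindent\emph{Upper bound.} We may assume $|\gamma|\le1$. Put $\delta=\varepsilon/4$ and $K=(1+\ln k)/\delta$. Let $X'\subseteq X$ be a $\delta$-net with $M\le(3/\delta)^n$ points, and let $\mathcal M$ be the set of measures on $X'$ of mass at most $K$. After adding a dummy point at which all integrands vanish, $\mathcal M$ is $K$ times a simplex with $M+1$ vertices.

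First we divide the disjunctions into $B=\lceil C'K^2\delta^{-2}\ln(M+1)\rceil$ batches of nearly equal sizes $L_b$, with $C'$ a large constant, so that
\begin{equation}\label{eq:rep}
\frac1{L_b}\sum_{i\in b}Z_i(\beta)\le\frac1N\sum_iZ_i(\beta)+3\delta\qquad\forall b,\ \forall\beta\in\mathcal M .
\end{equation}
To see that this is possible, sample $s=O(K^2\delta^{-2}(k+\ln N))$ points from $\beta/K$ and give each the mass $K/s$. By Hoeffding's inequality, some sample reproduces all the integrals $\int\psi_{iF}\,d\beta$, of which there are fewer than $N2^k$, within $\delta$. It then reproduces every $Z_i(\beta)$ within $\delta$. There are at most $(M+1)^s$ sample measures, and $|Z_i|\le K$ on $\mathcal M$. In a random partition, a given batch and sample measure violate \eqref{eq:rep} with $\delta$ in place of $3\delta$ with probability at most $\exp(-\delta^2L_b/(2K^2))$. A union bound gives \eqref{eq:rep} once $N$ is polynomially large.

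Process the batches in order. At the start of batch $b$, choose $\beta_b\in\mathcal M$ by the rule below, which depends only on the earlier outcomes along the path. For each $i\in b$, take a set $F$ attaining $Z_i(\beta_b)$, and branch into $F$ and the singletons outside $F$. Let $F_i$ be the outcome, and define the loss of the batch by
\[
\ell_b(x)=\sum_{i\in b}\big(\psi_{iF_i}(x)-\gamma\big).
\]
We choose $\beta_b$ by exponential weights. With $M+1$ experts, $B$ rounds, and losses in an interval of length $h$, this rule has regret at most $h\sqrt{B\ln(M+1)/2}$ for every loss sequence \cite[Theorem 2.2]{cbl}. Here $h=O(KN/B)$. Thus, along every path,
\begin{equation}\label{eq:regret}
\sum_b\int\ell_b\,d\beta_b\le\min_{\beta\in\mathcal M}\sum_b\int\ell_b\,d\beta+\delta N
=-KN(\gamma-v)_++\delta N,
\end{equation}
where $v=\min_{x\in X'}\frac1N\sum_i\psi_{iF_i}(x)$.

Now descend the tree at random, selecting outcome $F_i$ with probability $\exp(-\int\psi_{iF_i}\,d\beta_b-Z_i(\beta_b))$. These probabilities sum to one. By \eqref{eq:V}, \eqref{eq:rep}, and \eqref{eq:regret}, every leaf satisfies
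\[
0\le-\ln\Pr(\text{leaf})\le N\big(V(\gamma)+4\delta\big)-KN(\gamma-v)_+ .
\]
Hence there are at most $e^{N(V(\gamma)+\varepsilon)}$ leaves. The same inequality gives $(\gamma-v)_+\le(\ln k+1)/K=\delta$. Since each $\psi_{iF}$ is $1$-Lipschitz, every leaf has bound at least $\gamma-2\delta$.
\end{proof}

\begin{corollary}\label{cor}
Let $m=1$ and $\gamma<\OPT$. Suppose $\varepsilon\le\OPT-\gamma$ and the hypotheses of Theorem~\ref{thm:main} hold. Then
\[
\Big|\frac{\ln T(\gamma)}N-R(\gamma)\Big|\le\varepsilon\Big(1+\frac{\ln k}{\OPT-\gamma}\Big).
\]
Under the hypotheses of Theorem~\ref{thm:var}, the same estimate holds for $T_{\rm var}$ and $V$.
\end{corollary}
\begin{proof}
Mixing the laws of the $Q_i$ shows that each $R_p$ is convex, so $R$ is convex. Taking $Q_i=e_j$ with probability $p_{ij}$ gives $R(\OPT)\le\ln k$. The function $V$ is a supremum of affine functions, and $V(\OPT)\le\ln k$. Both rates are nonnegative and nondecreasing. Moving $\gamma$ by $\varepsilon$ therefore changes either by at most $\varepsilon\ln k/(\OPT-\gamma)$. Apply the two theorems.
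\end{proof}

\section{K-means clustering}\label{sec:kmeans}

K-means is one of the main test classes in \cite{kmt}. Let the data $\xi_1,\dots,\xi_N$ and the centers $x^1,\dots,x^k$ lie in a box $\mathcal B$, so that $X=\mathcal B^k$. The disjunctive model \cite{papa} minimizes $\frac1N\sum_iw_i$ subject to
\[
\bigvee_{j=1}^k\big[\|x^j-\xi_i\|^2\le w_i\big],\qquad i=1,\dots,N,
\]
with a nonbinding upper bound on $w_i$. The convex hull has relaxed cost $\sum_j\phi_i^H(x^j,\lambda_{ij})$, and the $P$-split formulation has relaxed cost $\sum_j\phi_i^P(x^j,\lambda_{ij})$, where
\begin{align}
\phi_i^H(x,t)&=\min\{t\|y-\xi_i\|^2: x=ty+(1-t)y',\ y,y'\in\mathcal B\},\label{eq:hull}\\
\phi_i^P(x,t)&=\sum_{s=1}^P\big(\|(x-\xi_i)_{I_s}\|^2-\bar\alpha_{is}(1-t)\big)_+ .\label{eq:kp}
\end{align}
Here $I_1,\dots,I_P$ is any partition of the coordinates, and $\bar\alpha_{is}$ is the maximum of $\|(x-\xi_i)_{I_s}\|^2$ on $\mathcal B$. Big-M with $w_i\ge0$ has relaxed cost $\max_j\phi_i^1(x^j,\lambda_{ij})$. Convexity gives $\phi_i^P\le\phi_i^H$.

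All three satisfy Assumption 2 after a rescaling that depends only on $k$ and $\mathcal B$. This is immediate for \eqref{eq:kp}. In \eqref{eq:hull}, a coordinate with range $[l,u]$ contributes $e^2/t$, where $e$ is the distance from $x$ to $t\xi_i+(1-t)[l,u]$ in that coordinate. Since $e\le t(u-l)$, its derivatives in $x$ and $t$ are bounded by $2(u-l)$ and $3(u-l)^2$. We state the results in the original units.

\begin{theorem}\label{thm:any}
Let all data lie within distance $\rho>0$ of the center $c$ of $\mathcal B$. For every $N$ and every formulation satisfying Assumption 1 with $X=\mathcal B^k$,
\[
T_{\rm cov}(\gamma)\ge k^{N\gamma/(4\rho^2)} .
\]
\end{theorem}
\begin{proof}
It suffices to treat the convex hull. Put every center at $c$. For $t\le\frac12$, the choice $y=\xi_i$ is feasible in \eqref{eq:hull}, by symmetry of the box. For $t>\frac12$, choose $y'=2c-\xi_i$. Hence, for $q\in\Delta$ with $t=\max_jq_j$, the relaxed cost is at most $\rho^2\chi$, where $\chi=(2t-1)_+^2/t\le1$.

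Let $p_i$ be uniform. For $t\ge\frac12$, Pinsker's inequality gives
\[
\KL(q\|p_i)\ge\ln k-H(t)-(1-t)\ln(k-1)\ge\frac\chi4+\ln\frac k{2\sqrt{k-1}}\ge\frac\chi4\ln k .
\]
The last step uses $\chi\le1$ and $ek^3\ge16(k-1)^2$. For $t<\frac12$, the final bound is trivial. Every $q\in\Delta^N$ with $f(q)\ge\gamma$ therefore has $\sum_i\KL(q_i\|p_i)\ge N\gamma\ln k/(4\rho^2)$. Apply Lemma~\ref{lem:kl} to each set of the cover.
\end{proof}

This is a statement about formulations that treat the data points separately. Relaxations that couple the points can recover well-separated clusters without branching \cite{awasthi}.

\subsection{Special case: two tight clusters}

Let $k=2$. Fix the box $\mathcal B$, two interior points $c_1,c_2$ at distance $d>0$, and constants $v\in(0,1]$ and $\theta\in(0,1)$. A \emph{$\sigma$-instance} consists of two clusters of $N/2$ points. Cluster $j$ has mean $c_j$ and lies within distance $\sigma$ of $c_j$. The average squared distance of the points to their cluster means is $v\sigma^2$.

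For small $\sigma$ we have $\OPT=v\sigma^2$. Indeed, a solution of cost at most $\sigma^2$ has a center within $O(\sigma)$ of each $c_j$, so its nearest-center assignment is the given one. We take the target $\gamma=\theta\,\OPT$.

\begin{theorem}\label{thm:two}
For $\sigma$-instances with $\sigma\to0$ and $N\ge N_0(\sigma)$, the smallest tree proving $\gamma$ has
\[
\exp\Big((\kappa+o(1))\,\frac{N\gamma}{d^2}\,\ln\frac1\sigma\Big)
\]
leaves, uniformly over the instances, where $\kappa$ is given by
\begin{center}
\begin{tabular}{l|cc}
 & variable branching & general splits\\\hline
big-M & $2$ & $2$\\
$P$-split, any partition & $2$ & $2$\\
convex hull & $2$ & $1$
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Write $\ell=\ln(1/\sigma)$, and take $\sigma$ sufficiently small throughout.

\smallskip\noindent\emph{Lower bounds for general splits.}
Let $\mathcal B$ contain the balls of radius $\rho$ about $c_1$ and $c_2$. Put $x^0=(c_1,c_2)$ and $q_0=\rho/(\rho+2d)$. Describe $\lambda_i$ by its weight $q$ on the wrong center. With $\kappa$ from the right-hand column,
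\begin{equation}\label{eq:profile}
\varphi_i(x^0,q)\le\sigma^2\,\mathbf 1[q<(\sigma/\rho)^\kappa]+q(d+\sigma)^2\,\mathbf 1[q>q_0].
\end{equation}
Indeed, the choice $y=x$ in \eqref{eq:hull} bounds the terms of the correct and wrong centers by $\sigma^2$ and $q(d+\sigma)^2$. The choice $y=\xi_i$ makes the first term vanish when $q\ge\sigma/\rho$, and the second when $q\le q_0$. In \eqref{eq:kp}, the first term already vanishes when $q\ge\sigma^2/\rho^2$, because $\bar\alpha_{is}\ge\rho^2$.

Give every point the probability $p=\sigma^\kappa\ell^2$ of a wrong assignment, and put
\[
b=\frac{\ln(q_0/(ep))}{(d+\sigma)^2}=(\kappa+o(1))\frac\ell{d^2}.
\]
For $q>q_0$, we have $\KL(q\|p)\ge q\ln(q/(ep))\ge bq(d+\sigma)^2$. For $q<(\sigma/\rho)^\kappa\le p/2$, we have $\KL(q\|p)\ge p/8\ge b\sigma^2$. Thus $\KL(q\|p)\ge b\,\varphi_i(x^0,q)$ for all $q$. Lemma~\ref{lem:kl} gives $T_{\rm cov}(\gamma)\ge e^{bN\gamma}$.

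\smallskip\noindent\emph{Lower bound for variable branching.}
Use the values of $p$ and $b$ for $\kappa=2$, and let $\beta$ have mass $b$ at $x^0$. By \eqref{eq:profile}, $\psi_{i\{1,2\}}(x^0)=0$ for all three formulations. Also
\[
\omega_i(\{1\})+\omega_i(\{2\})\ge e^{-b\sigma^2}+e^{-b(d+\sigma)^2}\ge1-b\sigma^2+p\ge1 .
\]
Therefore $Z_i(\beta)=0$ and $V(\gamma)\ge b\gamma$.

\smallskip\noindent\emph{Upper bound for variable branching.}
By Corollary~\ref{cor}, it suffices to bound $V$. Let $\beta$ have mass $b>0$ and barycenter $\bar x$. Nonnegativity of the costs and Jensen's inequality give
\[
Z_i(\beta)\le\min\Big\{0,\ \ln\big(e^{-b\|\bar x^1-\xi_i\|^2}+e^{-b\|\bar x^2-\xi_i\|^2}\big)\Big\}.
\]
Fix $0<\eta<d/4$ and put $b_0=2\ell/(d(d-4\eta))$. If $b\le b_0$, the expression maximized in \eqref{eq:V} is at most $b_0\gamma$. If $b>b_0$, there are two cases.

If some $c_j$ is farther than $\eta$ from both centers of $\bar x$, half of the points have $Z_i\le\ln2-b\eta^2/4$. The expression is then at most $b\sigma^2+\frac12\ln2-b\eta^2/8<0$.

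Otherwise, after relabeling, $\|\bar x^j-c_j\|\le\eta$ for both $j$. For a point in cluster $j$, the squared distance to the other center exceeds that to $\bar x^j$ by at least $d(d-4\eta)$. Hence $Z_i\le-b\|\bar x^j-\xi_i\|^2+\sigma^2$, and the expression is at most $b\gamma-bv\sigma^2+\sigma^2\le\sigma^2$.

Since $\eta$ is arbitrary, $V(\gamma)\le(2+o(1))\gamma\ell/d^2$. As $T\le T_{\rm var}$, all five entries equal to $2$ follow.

\smallskip\noindent\emph{Upper bound for the convex hull with general splits.}
By Corollary~\ref{cor}, it suffices to bound $R_p(\gamma)$ uniformly in $p$. We describe $Q_i$ as a posterior distribution. With probability $\sigma^2\sqrt\ell$, reveal the assignment of point $i$ completely. This costs $o(\sigma^2\ell)$ information per point, and it already ensures \eqref{eq:feas} outside the set
\[
X_p=\Big\{x\in X:\frac1N\sum_{i,j}p_{ij}\|x^j-\xi_i\|^2\le\ell^{-1/2}\Big\}.
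\]
If $X_p$ is empty, reveal nothing else. Otherwise, every $x\in X_p$ has a center within $o(1)$ of each $c_j$, and $p$ puts average weight $o(1)$ on the far centers. All $x\in X_p$ thus label the clusters in the same way, and we may assume $x=x^0+o(1)$ on $X_p$. Let $p_i$ now denote the probability of the wrong center, with average $\bar p$. With the remaining probability $1-\sigma^2\sqrt\ell$, proceed as follows.

Suppose $\bar p\ge\sigma/\ell$. Report a wrong assignment with probability $\eta$, and report nothing otherwise. Each report has relaxed cost at least $d^2-o(1)$ on $X_p$. So some $\eta=(1+o(1))\gamma/(d^2\bar p)=o(1)$ ensures \eqref{eq:feas}. The information for point $i$ is
\[
H(\eta p_i)-p_iH(\eta)\le\eta p_i\ln(e/p_i).
\]
By concavity, its average is at most $\eta\bar p\ln(e/\bar p)\le(1+o(1))\gamma\ell/d^2$.

Suppose $\bar p<\sigma/\ell$. Reveal nothing. All but a fraction $\ell^{-1/2}$ of the points have $p_i\le\sigma\ell^{-1/2}$. For such a point in cluster $j$, equation \eqref{eq:hull} forces $\|y-x^j\|\le p_i\operatorname{diam}\mathcal B=o(\sigma)$. Its relaxed cost is therefore at least
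\[
(1-o(1))\big(\|x^j-\xi_i\|-o(\sigma)\big)_+^2 .
\]
Discarding the other points changes the variance of each cluster by $o(\sigma^2)$. By the triangle inequality for root mean squares, the average relaxed cost is at least $(v-o(1))\sigma^2\ge\gamma$ for every $x$.

In both cases, $R_p(\gamma)\le(1+o(1))\gamma\ell/d^2$.
\end{proof}

Inequality \eqref{eq:profile} explains the factor of two. A fractional weight of order $\sigma^2$ erases the cost of a point in every $P$-split formulation, whereas the convex hull resists until the weight has order $\sigma$. Variable branching cannot use this difference, because it cannot force a weight to be small without fixing it.

\section{Conclusions}

For weakly coupled disjunctive programs with bounded Lipschitz costs, the functions $R$ and $V$ convert the strength of a formulation into the exponent of its smallest branch-and-bound tree. They also show that the value of a stronger relaxation depends on the branching scheme. For two tight clusters in a fixed box, the convex hull does not improve the leading exponent under variable branching. With general splits, its trees have roughly the square root of the size needed by any $P$-split formulation.

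The results concern the smallest tree for large $N$, and they do not predict the node count of a particular solver. They do not cover cuts derived from several disjunctions, bound tightening within the tree, or terms that restrict the shared variables. The K-means results use bounds valid on a box, which can be weaker than the data-dependent bounds in the experiments of \cite{kmt}. The exponent for variable branching with several coupling rows is not determined here.

\end{document}
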